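# The sharp sample threshold for inferring a sparse random graph from the hard core model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples from the hard core model on $G\sim\mathcal G(n,d/n)$ are needed to recover $G$. Srivastava and Wang showed that the answer is $n^{\Theta(1/\log\log n)}$. We determine it up to a factor $1+o(1)$, for every fixed $d$ and every fugacity $\lambda$. It is $\log n$ divided by the smallest relative change in the partition function caused by deleting an edge of $G$.

An algorithm running in time $n^{2+o(1)}$ attains this threshold, whereas the earlier algorithm needs roughly its square. We also compute the exponent of the threshold for all $d$ and $\lambda$. Below the tree uniqueness threshold $\lambda_c(d)$ we give a deterministic formula that is accurate to a factor $1+o(1)$.

## 1 Introduction

### 1.1 Background

A Markov random field is a distribution whose conditional independences are described by a graph. In the *model selection* problem we see independent samples from the field and must output its graph exactly. An algorithm is judged by the number of samples it uses and by its running time.

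For models with soft constraints, such as the Ising model, $O(\log n)$ samples suffice on bounded degree graphs under mild conditions [8], and nearly quadratic time algorithms are known [6, 11]. On $\mathcal G(n,d/n)$, Anandkumar, Tan, Huang and Willsky [2] obtain logarithmic sample complexity for the Ising model under correlation decay.

Hard constraints change the picture. The *hard core model* gives each independent set $I$ a probability proportional to $\lambda^{|I|}$. A vertex of high degree may then be occupied very rarely, which makes its edges hard to see. Srivastava and Wang [13] proved that the sample complexity on $\mathcal G(n,d/n)$ lies between $n^{c/\log\log n}$ and $n^{C/\log\log n}$, for unspecified constants $c$ and $C$. Their algorithm declares a pair to be an edge whenever no sample contains both of its vertices. Bresler, Gamarnik and Shah [7] analyzed the same rule on bounded degree graphs. To our knowledge, the bounds of [13] have not been sharpened since.

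### 1.2 Contributions

Let $Z(G)$ be the hard core partition function, and put
$$r_*(G):=\min_{e\in E(G)}\frac{Z(G-e)-Z(G)}{Z(G)},\qquad s_*(G):=\frac{\log n}{r_*(G)}.$$
For a graph with no edges we take $r_*=\infty$. Let $\lambda_c(d):=d^d/(d-1)^{d+1}$ for $d>1$, and $\lambda_c(d):=\infty$ for $d\le1$.

**Theorem 1.1** (Informal)**.** *Fix $d,\lambda>0$, and let $G$ be drawn from $\mathcal G(n,d/n)$.*

1. *There is an algorithm that recovers $G$ with probability $1-o(1)$ from $s\ge(1+o(1))s_*(G)$ samples, in time $O(n^2s)$. With $s\le(1-o(1))s_*(G)$ samples, every estimator fails with probability $1-o(1)$.*
2. *With probability $1-o(1)$,*
$$\log s_*(G)=\frac{\log(1+\lambda)\,\log n}{\log\log n-\log\log\log n+d-1-\log(2d)+o(1)}.$$
3. *If $\lambda<\lambda_c(d)$, then with probability $1-o(1)$,*
$$s_*(G)=(1+o(1))\,\frac{\log n}{\lambda^2\sqrt{1+\lambda}}\ \min_{t>0}\exp\left(\frac{\log n+2d\,(\mathbf E[(1+R)^t]-1)}{t}\right),$$
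*where $R$ is the occupation ratio at the root of a Poisson$(d)$ Galton–Watson tree.*

The gap between the upper and lower bounds thus shrinks from a factor $n^{\Theta(1/\log\log n)}$ to a factor $1+o(1)$. Parts 1 and 2 do not assume correlation decay. A new algorithm is necessary, since the rule of [7, 13] needs at least $s_*(G)^{2-o(1)}$ samples (Proposition 3.7).

That rule is slow because it waits to see every pair of rarely occupied vertices together. Our algorithm first finds all but the least visible edges by a covering procedure. It accepts a remaining pair if, were that pair a non-edge, we would expect to have seen it slightly more than $\log n$ times. The difficulty is to estimate the probability of an event that never occurs in the samples. We show that the endpoints of the least visible edges carry many leaves. Summing over these leaves exactly turns the event into one that is observed often.

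Several ingredients come from earlier work. Our first step is the rule of [7, 13], and Srivastava and Wang already used vertices with many leaves for their lower bound. Greedy covering is a standard way to learn disjunctions [9] and to decode group tests [1]. Greedy selection followed by pruning appears in Bresler's algorithm for the Ising model [6]. Part 3 uses the contraction estimate of Sinclair, Srivastava, Štefankovič and Yin [12], and exponential tilting in the style of Bahadur and Ranga Rao [3].

Part 1 is proved as Theorems 3.1 and 3.4, and part 2 as Theorem 3.5. Section 4 compares our methods with earlier results for bounded degree graphs. Part 3 is proved as Theorem 5.1.

## 2 Preliminaries

Logarithms are natural, and "whp" means with probability $1-o(1)$. Implied constants may depend on $d$ and $\lambda$. We write
$$L:=\frac{\log n}{\log\log n},\qquad a:=\log(1+\lambda),\qquad m:=\lceil0.4L\rceil,\qquad \varepsilon:=(\log\log n)^{-1/2}.$$
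The neighborhood of $v$ is $N(v)$, and $N[v]:=N(v)\cup\{v\}$. A *leaf* is a vertex of degree one. A vertex is *heavy* if it has at least $m$ neighbors, and is a *hub* if at least $m$ of its neighbors are leaves.

### 2.1 Hard core model

Let $\mu(I)=\lambda^{|I|}/Z(G)$ be the hard core distribution on $G$. For a vertex set $A$ and distinct vertices $u,v$, define
$$z(A):=\mu(I\cap A=\emptyset)=\frac{Z(G-A)}{Z(G)},\qquad r_{uv}:=\lambda^2z(N[u]\cup N[v]).$$
Conditioning on $I\cap A=\emptyset$ gives the hard core model on $G-A$.

**Observation 2.1.** *The following hold in every graph.*

1. *$z(A)\ge(1+\lambda)^{-|A|}$.*
2. *If $\Lambda\subseteq A$ is a set of leaves whose neighbors lie in $A\setminus\Lambda$, then $z(A)=(1+\lambda)^{-|\Lambda|}z(A\setminus\Lambda)$.*
3. *A vertex adjacent to $\ell$ leaves is occupied with probability at most $\lambda(1+\lambda)^{-\ell}$.*
4. *If $uv$ is a non-edge, then $\mu(u,v\in I)=r_{uv}$. If $uv$ is an edge, then $\mu(I\cap N(v)=\{u\})=r_{uv}/\lambda$ and $Z(G-uv)=(1+r_{uv})Z(G)$.*

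*Proof.* Item 1 follows from $Z(G)\le(1+\lambda)^{|A|}Z(G-A)$. For item 2, the vertices of $\Lambda$ are isolated in $G-(A\setminus\Lambda)$. Item 3 follows from item 2 and $\mu(v\in I)=\lambda z(N[v])$.

For item 4, note that the independent sets gained by deleting the edge $uv$ are those containing both $u$ and $v$. In each of the three identities, removing $u$ and $v$ maps the sets being counted bijectively to the independent sets avoiding $N[u]\cup N[v]$. □

In particular $r_*(G)=\min_{e\in E(G)}r_e$. We define the *hardness* of an edge to be $H(e):=\log(\lambda^2/r_e)$, so that
$$s_*(G)=\lambda^{-2}\log n\cdot\exp\big(\max_eH(e)\big).\tag{1}$$

### 2.2 Trees

In a rooted tree, the *occupation ratio* of a vertex is the odds that it is occupied in the hard core model on its own subtree. If its children have ratios $x_1,\dots,x_k$, its ratio is
$$x=\lambda\prod_{i=1}^k\frac1{1+x_i}\tag{2}$$
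(see, e.g., [14]). For a rooted tree $T$, let $R_j(T)$ be the ratio of the root after $T$ is truncated at depth $j$, and let $X_j(T):=\log(1+R_j(T))\in(0,a]$. For $j\ge1$, we have $X_j=a$ exactly when the root is childless.

For an edge $e=uv$, let $B_h(e)$ be the subgraph induced by the vertices within distance $h$ of $\{u,v\}$. We call $u$ and $v$ its roots. In a tree rooted at an edge in this way, we set
$$H_j:=\sum_wX_j(T_w),$$
where $w$ ranges over the children of the two roots and $T_w$ is the subtree of $w$.

**Observation 2.2.** *Suppose that $B_h(e)$ is a tree. For odd $i<h$ and even $j<h$,*
$$H_i\le H(e)\le H_j+\log(1+2\lambda).$$
*If both endpoints of $e$ are hubs, then $\log(1+2\lambda)$ may be replaced by $o(1)$.*

*Proof.* Condition on $u,v\notin I$ and on the configuration outside $B_h(e)$. The subtrees $T_w$ then carry independent hard core models, with some vertices at distance $h$ from $e$ forced to have ratio $0$. All ratios lie in $[0,\lambda]$, and $R_j(T_w)$ is obtained by placing the value $\lambda$ at depth $j$ of $T_w$. Since (2) is decreasing, the ratio at $w$ lies between $R_i(T_w)$ and $R_j(T_w)$. Averaging over the outside configuration gives
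$$e^{-H_j}\le \frac{z(N[u]\cup N[v])}{z(\{u,v\})}\le e^{-H_i}.$$
Each endpoint is occupied with probability at most $\lambda z(\{u,v\})$, so $1/(1+2\lambda)\le z(\{u,v\})\le1$. For hubs, $z(\{u,v\})=1-o(1)$ by Observation 2.1(3). □

Finally, $\mathbb T$ denotes an edge with an independent Poisson$(d)$ Galton–Watson tree hanging from each endpoint, and $\mathbb T_h$ is its truncation at depth $h$. On $\mathbb T$, the variable $H_j$ is a sum of Poisson$(2d)$ many independent copies of $X_j$. Given the subtrees $T_w$, each is attached to one of the two roots by an independent fair coin. We write $M_j(t):=\mathbf E[e^{tX_j}]$.

## 3 Inference in the hard core model

Throughout this section $G$ is drawn from $\mathcal G(n,d/n)$. The number of samples $s=s(n)\ge1$ is an arbitrary deterministic sequence.

### 3.1 Upper bound

If $s>n$, we keep only the first $n$ samples and reset $s:=n$. Let $b:=\lceil4(2+1/\lambda)\log n\rceil$. For a vertex $w$ and a vertex set $S$, let $\operatorname{cov}(w,S)$ be the number of samples that contain $w$ and avoid $S\setminus\{w\}$. The algorithm has three steps.

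- **Candidates.** Let $K$ be the graph of all pairs that never occur together in a sample. Write $K(v)$ for the neighborhood of $v$ in $K$.
- **Covering.** For each vertex $v$, start with $S=\emptyset$.
  - While some $w\in K(v)\setminus S$ has $\operatorname{cov}(w,S)\ge2b$, add to $S$ such a $w$ with the largest value.
  - Set $\hat N(v):=\{w\in S:\operatorname{cov}(w,S)\ge b\}$.

  Let $G_1$ consist of all edges $vw$ with $w\in\hat N(v)$.
- **Completion.** Consider each pair $uv\in K$ of hubs of $G_1$.
  - Let $A'$ be the union of the closed neighborhoods of $u$ and $v$ in $G_1$, and let $\Lambda$ be the set of leaves of $G_1$ in $A'$.
  - Let $Y$ be the number of samples avoiding $A'\setminus\Lambda$. Accept $uv$ if
  $$\hat\rho_{uv}:=\lambda^2(1+\lambda)^{-|\Lambda|}\,Y\ \ge\ (1+\varepsilon/2)\log n.$$

  Return the graph $\hat G$ formed by $G_1$ and the accepted pairs.

**Theorem 3.1.** *Fix $d,\lambda>0$. The algorithm uses $O(n^2s)$ operations, and*
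$$\mathbf P\big[\hat G\ne G\text{ and }s\ge(1+\varepsilon)s_*(G)\big]=o(1).$$

We first analyze the covering step on an arbitrary graph. For $u\in N(v)$, let $U(u,v)$ be the number of samples whose intersection with $N(v)$ is exactly $\{u\}$. By Observation 2.1(4), it has distribution $\operatorname{Bin}(s,r_{uv}/\lambda)$.

**Lemma 3.2.** *Let $G$ be any graph on $n$ vertices with degrees at most $\Delta$, where $\Delta\ge1$, and put $J:=1+2\Delta\log s$. Call $u\in N(v)$ visible from $v$ if $U(u,v)\ge(J+2)b$. With probability at least $1-1/n$, the following holds for every $v$. If at most one neighbor is not visible from $v$, then $\hat N(v)$ is a subset of $N(v)$ containing every visible neighbor.*

*Proof.* Fix a non-edge $vw$ and a vertex $u$. Let $\mathcal Q$ be the event that $w\in I$ and $I\cap N(v)\subseteq\{u\}$. It splits into three parts:

- the part with $v\in I$, which has probability $r_{vw}$;
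- the part with $I\cap N[v]=\emptyset$, which has probability $r_{vw}/\lambda$;
- the part with $I\cap N(v)=\{u\}$, which has probability at most $r_{vw}$, because replacing $u$ by $v$ is a weight-preserving injection into the first part.

Hence $\mu(v\in I\mid\mathcal Q)\ge1/(2+1/\lambda)$. The probability that at least $b$ samples satisfy $\mathcal Q$ and none of them contains $v$ is therefore at most $n^{-4}$. By a union bound, with probability at least $1-1/n$:

$(*)$ For every $v$, every $w\in K(v)\setminus N(v)$ and every $u$, fewer than $b$ samples contain $w$ and avoid $N(v)\setminus\{u\}$.

Assume $(*)$ and fix $v$. Note that $N(v)\subseteq K(v)$. Let $\Phi(S)$ count the samples that avoid $S$ but meet $N(v)$. Suppose the loop adds $w$, and let $c=\operatorname{cov}(w,S)\ge2b$. Every sample counted by $\Phi(S)$ contains a vertex of $N(v)\setminus S$, so the greedy choice gives $c\ge\Phi(S)/\Delta$.

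Fewer than $b$ of the $c$ samples avoid $N(v)$. This is trivial if $w\in N(v)$, and follows from $(*)$ otherwise. So $\Phi$ drops by at least $c/2\ge\max\{1,\Phi(S)/(2\Delta)\}$. Before the $i$-th addition we thus have $1\le\Phi\le se^{-(i-1)/(2\Delta)}$, and the final set satisfies $|S|\le J$.

Let $u$ be visible. By $(*)$, each vertex of $S\setminus N(v)$ lies in fewer than $b$ of the samples counted by $U(u,v)$. Hence $\operatorname{cov}(u,S)\ge U(u,v)-Jb\ge2b$ for the final $S$. The stopping rule forces $u\in S$, and then $u\in\hat N(v)$.

Under the hypothesis of the lemma, $S$ therefore contains all but at most one vertex of $N(v)$. For $w\in S\setminus N(v)$, property $(*)$ now gives $\operatorname{cov}(w,S)<b$, so $w\notin\hat N(v)$. □

Call an edge *faint* if $r_e\le r_*\log^5n$. The next lemma collects what we need about the random graph. It is proved in section 3.3.

**Lemma 3.3.** *Whp $G$ has the following properties.*

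1. *All degrees are at most $\log n$, and $0<s_*(G)\le\sqrt n$.*
2. *The faint edges form a matching, and their endpoints are hubs.*
3. *At most $ne^{(d+2)L}$ non-edges $uv$ satisfy $r_{uv}\le3r_*$.*

*Proof of Theorem 3.1.* Computing $K$ takes $O(n^2s)$ operations. For a given $v$, the covering step maintains the counts $\operatorname{cov}(w,S)$ for $w\notin S$ by discarding each sample when it first meets $S$. There are at most $s$ discards and $s$ iterations, each costing $O(n)$, and computing $\hat N(v)$ costs $O(ns)$. For the completion step, record for each hub which samples avoid the non-leaves of its closed neighborhood. Each pair then costs $O(s)$.

Now fix a graph $G$ as in Lemma 3.3 with $s\ge(1+\varepsilon)s_*(G)$. This inequality survives the truncation to $n$ samples. All estimates below are uniform over such $G$.

*The graph $G_1$.* We have $(J+2)b=O(\log^3n)$, while $\mathbf E[U(u,v)]\ge\lambda^{-1}\log^6n$ for every edge that is not faint. By a Chernoff bound, whp all such edges are visible from both ends. The faint edges form a matching, so Lemma 3.2 applies at every vertex. Thus whp $G_1$ is obtained from $G$ by deleting some faint edges. Their endpoints have degree at least $m\ge3$, so $G_1$ and $G$ have the same leaves, the same edges at leaves, and the same hubs.

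*Accuracy of $\hat\rho$.* Let $u,v$ be hubs and let $A=N[u]\cup N[v]$. The set $\Lambda$ is determined by $G$ and has at least $2m$ elements. Any $x\in A\setminus A'$ is different from $u$ and $v$, and is joined to one of them by a faint edge. So $G$ leaves at most four possibilities for $A'$. Fix one of them.

Each $x\in A\setminus A'$ is a hub, and none of its leaves lies in $A$. Applying Observation 2.1(3) in $G-A'$ gives
$$1-2\lambda(1+\lambda)^{-m}\le z(A)/z(A')\le1.$$
By Observation 2.1(2), $Y$ is binomial with mean $s(1+\lambda)^{|\Lambda|}z(A')$. By Bernstein's inequality, with probability at least $1-2n^{-3}$,
$$|Y-\mathbf EY|\le\sqrt{6\,\mathbf EY\log n}+2\log n\le\frac{\mathbf EY}{\log n}+2\log^2n.$$
Take a union bound over the pairs and the four possibilities. Since $(1+\lambda)^{-m}$ decays faster than any power of $\log n$, whp every pair tested satisfies
$$\hat\rho_{uv}=\big(1+O(1/\log n)\big)\,s\,r_{uv}+o(1).\tag{3}$$

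*The decisions.* A faint edge lies in $K$, joins two hubs and has $sr_{uv}\ge(1+\varepsilon)\log n$. By (3) it is accepted.

A non-edge lies in $K$ with probability at most $e^{-sr_{uv}}$. Split the non-edges according to whether $r_{uv}>3r_*$. The expected number of non-edges in $K$ with $sr_{uv}\ge(1+\varepsilon/3)\log n$ is then at most
$$n^2\cdot n^{-3}+ne^{(d+2)L}\cdot n^{-1-\varepsilon/3}=o(1),$$
because $\varepsilon\log n/L\to\infty$. By (3), all other non-edges that are tested are rejected. Hence $\hat G=G$ whp. □

**Remark 3.1.** The algorithm does not use $d$, and it need not be told $\lambda$. The proof is unchanged with $b=\lceil\log^2n\rceil$, since then $(J+2)b=O(\log^4n)$. Whp $G_1$ and $G$ have the same $\Theta(n)$ isolated vertices, and these are occupied independently with probability $\lambda/(1+\lambda)$. One sample therefore gives $\lambda$ to within $n^{-1/3}$ whp. As $|\Lambda|\le2\log n$, using this estimate in the completion step preserves (3).

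### 3.2 Lower bound

The lower bound holds at every edge density. It compares the true graph with the graph obtained by deleting its hardest edge, which the prior favors by a factor of about $1/p$.

**Theorem 3.4.** *Let $G$ be drawn from $\mathcal G(n,p)$ with $0<p<1$. For every estimator $\hat G$ using $s$ samples and every $x>0$,*
$$\mathbf P\big[\hat G=G\text{ and }s\,r_*(G)\le x\big]\le\frac{p}{1-p}\,e^x.$$
*In particular, for $p=d/n$,*
$$\mathbf P\big[\hat G=G\text{ and }s\le(1-\varepsilon)s_*(G)\big]=O(n^{-\varepsilon})=o(1).$$

*Proof.* By conditioning on its internal randomness, we may assume that the estimator is deterministic. Let $P(F,\boldsymbol I)$ be the joint probability of the graph $F$ and the sample sequence $\boldsymbol I$.

Suppose $sr_*(F)\le x$, and let $F'$ be obtained from $F$ by deleting the first edge attaining $r_*(F)$. Every independent set of $F$ is independent in $F'$. By Observation 2.1(4),
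$$P(F,\boldsymbol I)\le\frac p{1-p}(1+r_*(F))^sP(F',\boldsymbol I)\le\frac{pe^x}{1-p}\,\mathbf P[\boldsymbol I].$$
Apply this with $F=\hat G(\boldsymbol I)$, and sum over those $\boldsymbol I$ for which $sr_*(\hat G(\boldsymbol I))\le x$. □

### 3.3 Location of the threshold

For a real constant $c$, define
$$k(c):=\frac{\log n}{\log\log n-\log\log\log n+c},\qquad c_0:=d-1-\log(2d).$$

**Theorem 3.5.** *For all fixed $d,\lambda,\delta>0$, whp*
$$a\,k(c_0+\delta)\le\max_eH(e)\le a\,k(c_0-\delta).$$

For fixed $c<c'$, the difference $k(c)-k(c')$ has order $L/\log\log n$, which is much larger than $\log\log n$. So Theorem 3.5 and (1) give part 2 of Theorem 1.1.

The next lemma transfers rare events from $\mathbb T$ to $G$. Its proof is a second moment calculation, given in appendix A.

**Lemma 3.6.** *Let $3\le h\le\sqrt{\log n}$. Let $\mathcal F=\mathcal F_n$ be a family of isomorphism types of edge-rooted trees of depth at most $h$, and put $\pi:=\mathbf P[\mathbb T_h\in\mathcal F]$.*

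1. *Whp all degrees of $G$ are at most $\log n$, the edges with two heavy endpoints form a matching, and $B_h(e)$ is a tree whenever $e$ has a heavy endpoint.*
2. *If $n\pi\to0$, then whp no edge has $B_h(e)\in\mathcal F$.*
3. *If $n\pi\to\infty$ and both roots are heavy in every member of $\mathcal F$, then whp some edge has $B_h(e)\in\mathcal F$.*

*Proof of Theorem 3.5.* We use Lemma 3.6 with $h=3$. If $k=k(c)+O(1)$, then $k\sim L$ and $\log k=\log\log n-\log\log\log n+o(1)$. Consequently
$$e^{-k(\log k+c_0)}=n^{-1}e^{(c-c_0+o(1))L}.\tag{4}$$

For the lower bound, let $\ell_u$ and $\ell_v$ count the childless children of the two roots of $\mathbb T$. These are independent Poisson$(de^{-d})$ variables. Take $k=\lceil k(c_0+\delta)\rceil$. By Stirling's formula and (4),
$$\mathbf P[\ell_u+\ell_v=k]=e^{-k(\log k+c_0)+O(\log k)}=n^{-1}e^{(\delta+o(1))L}.$$
Given this event, both roots are heavy with probability $1-o(1)$. By Lemma 3.6(3), whp $G$ has an edge with $k$ leaves attached to its endpoints. That edge has $H(e)\ge ak$ by Observation 2.1(2).

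For the upper bound, let $k=k(c)+O(1)$, and define $t$ by $e^{at}=ke^d/(2d)$. We have $X_2\le a$, with equality with probability $e^{-d}$. Since $t\to\infty$, dominated convergence gives $2dM_2(t)=(1+o(1))k$. Hence, on $\mathbb T$,
$$\mathbf P[H_2\ge ak]\le e^{-tak}\,\mathbf E[e^{tH_2}]=e^{-tak+2d(M_2(t)-1)}=n^{-1}e^{(c-c_0+o(1))L}.\tag{5}$$

By Observation 2.1(1), every edge satisfies $H(uv)\le a(\deg u+\deg v)$. An edge with $H(e)\ge ak(c)$ therefore has a heavy endpoint. By Lemma 3.6(1) and Observation 2.2, whp
$$H(e)\ge ak(c)\ \Longrightarrow\ B_3(e)\text{ is a tree with }H_2\ge ak(c)-\log(1+2\lambda).\tag{6}$$
For $c=c_0-\delta$, eq. (5) and Lemma 3.6(2) show that whp no such edge exists. □

*Proof of Lemma 3.3.* Item 1 follows from Lemma 3.6(1) and Theorem 3.5.

For item 2, put $c=c_0+1/200$. By Theorem 3.5, whp every faint edge has
$$H(e)\ge ak(c_0+1/400)-5\log\log n\ge ak(c).$$
By (6), its ball $B_3(e)$ is then a tree with $H_2\ge ak$, where $k=k(c)-O(1)$. Take $t$ as in (5). Each childless child contributes exactly $a$ to $H_2$, and $\ell_u$ is independent of the other contributions. So inserting the factor $(4/5)^{\ell_u}$ multiplies $\mathbf E[e^{tH_2}]$ by $\exp(-de^{-d}e^{at}/5)=e^{-k/10}$. It follows that
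$$\mathbf P[H_2\ge ak,\ \ell_u\le m]\le(5/4)^me^{-k/10}\,n^{-1}e^{(1/200+o(1))L}=o(1/n),$$
since $0.4\log(5/4)+0.005<0.095<0.1$. The same bound holds for $\ell_v$. By Lemma 3.6(2), whp both endpoints of every faint edge are hubs. Hubs are heavy, so these edges form a matching by Lemma 3.6(1).

For item 3, whp $r_*\le\lambda^2(1+\lambda)^{-k(c_0+1)}$. By Observation 2.1(1), a non-edge with $r_{uv}\le3r_*$ then has $\deg u+\deg v\ge k$, for a deterministic integer $k=k(c_0+1)-O(1)$. By (4), the expected number of non-edges with such a degree sum is at most
$$n^2(2ed/k)^k=n^2e^{-k(\log k+c_0)+dk}=ne^{(d+1+o(1))L}.$$
Markov's inequality completes the proof. □

The threshold is thus $(1+\lambda)^{(1+o(1))L}$. The algorithm of [7, 13] returns $K$, and it loses a factor of two in this exponent.

**Proposition 3.7.** *Fix $\delta\in(0,1)$. If $s\le(1+\lambda)^{(2-\delta)L}$, then $K\ne G$ whp.*

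*Proof.* Let $k=\lfloor(1-\delta/3)L\rfloor$, and let $W$ count the components of $G$ that are stars with $k$ leaves. Then $\mathbf EW\sim nd^ke^{-d(k+1)}/k!=n^{\delta/3+o(1)}$. Distinct components are disjoint, so the same count gives $\mathbf E[W(W-1)]\sim(\mathbf EW)^2$. By Chebyshev's inequality, $W\ge2$ whp. The centers of two such stars occur together in some sample with probability at most $s\lambda^2(1+\lambda)^{-2k}=o(1)$. □

## 4 Inference in bounded degree graphs

Bresler, Gamarnik and Shah [7] study the worst case over graphs of maximum degree $\Delta$. They observe that $K$ is the maximum likelihood estimate, and show that it is correct whp after $O(4^\Delta\max\{1,\lambda\}^{2\Delta}\log n)$ samples. They also prove a lower bound of $\Omega((1+\lambda)^{\Delta-2}\log n)$, using a family of stars with one hidden edge between two centers. Blanca, Chen, Štefankovič and Vigoda [5] extend the algorithm to $H$-colorings.

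The number of samples needed for $K=G$ is governed by the smallest $r_{uv}$ over the *non-edges*. The covering step depends only on the smallest value over the *edges*, and this holds for every graph.

**Corollary 4.1.** *Let $G$ be any graph with degrees at most $\Delta$, where $\Delta\ge1$. Run the first two steps of the algorithm on all $s$ samples. If*
$$s\,r_*(G)\ge2\lambda b\,(3+2\Delta\log s),$$
*then $G_1=G$ with probability at least $1-2/n$.*

*Proof.* Each $U(u,v)$ has mean at least $2(J+2)b\ge48\log n$. By a Chernoff bound, it falls below half its mean with probability at most $n^{-6}$. Now take a union bound and apply Lemma 3.2. □

By Observation 2.1(1), $r_*(G)\ge\lambda^2(1+\lambda)^{-D}$, where $D$ is the largest value of $\deg u+\deg v$ over the edges. So $D$ replaces $2\Delta$ in the exponent. This is a gain whenever vertices of high degree are not adjacent.

## 5 The threshold under correlation decay

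Anandkumar *et al.* [2] use correlation decay to prove that their algorithm is correct. We use it only to evaluate $s_*(G)$. Assume $\lambda<\lambda_c(d)$. As we check below, the ratios $R_j$ of a Poisson$(d)$ Galton–Watson tree then converge to a limit $R$. Put
$$X:=\log(1+R),\qquad M(t):=\mathbf E[e^{tX}],\qquad x_n:=\min_{t>0}\frac{\log n+2d(M(t)-1)}t.$$

**Theorem 5.1.** *Fix $d>0$ and $0<\lambda<\lambda_c(d)$, and let*
$$s_n:=\frac{e^{x_n}\log n}{\lambda^2\sqrt{1+\lambda}}.$$
*Then $s_*(G)/s_n\to1$ in probability. Hence, for each fixed $\delta>0$, our algorithm succeeds whp when $s\ge(1+\delta)s_n$, and every estimator fails whp when $s\le(1-\delta)s_n$.*

We use the following estimate from [12], in the form stated in [4, Lemma 10]. Let $\varphi(x):=2\operatorname{arsinh}\sqrt x$, so that $\varphi'(x)=1/\sqrt{x(1+x)}$.

**Lemma 5.2** ([12, 4])**.** *Let $d>1$ and $\lambda<\lambda_c(d)$. There are $\chi\in(1,2)$ and $\kappa\in(0,1/d)$ with the following property, where $\chi'=\chi/(\chi-1)$. For all $k\ge1$ and $x_1,\dots,x_k>0$, with $x$ given by (2),*
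$$\sum_{i=1}^k\left(\frac{x\,\varphi'(x)}{(1+x_i)\,\varphi'(x_i)}\right)^{\chi'}\le\kappa^{\chi'/\chi}.$$

The conclusion also holds for $d\le1$ and any $\lambda$: apply the lemma with some $d'>1$ for which $\lambda<\lambda_c(d')$.

The terms in parentheses are the absolute values of the derivatives $\partial\varphi(x)/\partial\varphi(x_i)$. For two inputs to (2), the mean value theorem and Hölder's inequality give
$$|\varphi(x)-\varphi(\tilde x)|^\chi\le\kappa\sum_i|\varphi(x_i)-\varphi(\tilde x_i)|^\chi.$$
Iterating on the Galton–Watson tree yields $\mathbf E|\varphi(R_{j+1})-\varphi(R_j)|^\chi\le(\kappa d)^j\varphi(\lambda)^\chi$. Since $\varphi'$ is bounded below on $(0,\lambda]$, the limit $R$ exists almost surely, and for some $\gamma<1$,
$$\mathbf E|X_j-X|=O(\gamma^j).\tag{7}$$

The remaining ingredient is a precise tail estimate, proved in appendix B.

**Lemma 5.3.** *We have $x_n\sim aL$. If $j=j(n)\ge(\log\log n)^2$, then for every fixed real $y$, on $\mathbb T$,*
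$$n\,\mathbf P[H_j\ge x_n+y]=(\log n)^{-1/2-y/a+o(1)}.$$

*Proof of Theorem 5.1.* By (1), it suffices to show that $\max_eH(e)-x_n\to-a/2$ in probability. Fix $\delta>0$, and set $j=2\lceil(\log\log n)^2\rceil$ and $h=j+2$.

An edge $e$ of maximum hardness is faint. By Lemmas 3.3 and 3.6(1), whp it joins two hubs and $B_h(e)$ is a tree. Observation 2.2 then gives $H(e)\le H_j+o(1)$. By Lemma 5.3, $n\mathbf P[H_j\ge x_n-a/2+\delta]\to0$. So Lemma 3.6(2) gives $H(e)\le x_n-a/2+\delta+o(1)$ whp.

In the other direction, $n\mathbf P[H_{j+1}\ge x_n-a/2-\delta]\to\infty$. On this event the roots have at least $(1-o(1))L$ children in total. These are divided between the roots by fair coins, so both roots are heavy with conditional probability $1-o(1)$. Since $j+1$ is odd, Lemma 3.6(3) and Observation 2.2 give whp an edge with $H(e)\ge x_n-a/2-\delta$.

The last sentence of the theorem follows from Theorems 3.1 and 3.4. □

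## 6 Future Work

For $\lambda\ge\lambda_c(d)$ we have identified the threshold as a function of $G$, and its logarithm to the accuracy of Theorem 3.5. We have not shown that it is always within a factor $1+o(1)$ of a deterministic sequence. It would be interesting to know whether long range correlations can make it fluctuate.

A second question is whether the sharp constant persists for growing $d$, or for graphs with heavy-tailed degrees. Theorem 3.4 holds at every density and Corollary 4.1 holds for every graph, but our completion step relies on leaves.

## A Proof of Lemma 3.6

The argument follows the second moment method for small subgraphs [10], which is also used in [13]. Write $p=d/n$.

*Item 1.* The bound $\mathbf P[\operatorname{Bin}(n,p)\ge k]\le(ed/k)^k$ shows that whp all degrees are at most $\log n$. Now fix a set of $O(h)$ vertices. A heavy member of it has at least $m-O(h)$ neighbors outside the set, an event of probability at most $n^{-0.4+o(1)}$. These events are independent of one another and of the edges inside the set.

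Suppose two distinct edges are within distance $2h$ and all their endpoints are heavy. Together with a shortest path between them, they form a path with at most $2h+2$ edges and at least three heavy vertices. The expected number of such pairs is therefore at most
$$n\,e^{O(h)}\,n^{-1.2+o(1)}=o(1).\tag{8}$$
In particular, whp the edges with two heavy endpoints form a matching.

If $u$ is heavy and $B_h(uv)$ contains a cycle, then $G$ contains a possibly trivial path from $u$ to a cycle, with $O(h)$ vertices in all. This subgraph has equally many edges and vertices. The expected number of such subgraphs with $u$ heavy is at most $e^{O(h)}n^{-0.4+o(1)}=o(1)$.

*Items 2 and 3.* The expected size of $\mathbb T_h$ is $e^{O(h)}$, so it has a vertex of degree above $\log n$ with probability $n^{-\omega(1)}$. In view of item 1, we may delete all such trees from $\mathcal F$. The remaining trees have at most $2(\log n)^{h+1}=n^{o(1)}$ vertices.

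Let $\tau\in\mathcal F$ have $k$ vertices, of which $j$ are at depth less than $h$. Let $\operatorname{aut}(\tau)$ count its automorphisms fixing both roots. For a fixed ordered pair $(u,v)$, there are $(1+o(1))n^{k-2}/\operatorname{aut}(\tau)$ copies of $\tau$ in the complete graph with roots $(u,v)$. A copy equals $B_h(uv)$ when its edges are present and all other pairs inside it, or meeting one of those $j$ vertices, are absent. This has probability $p^{k-1}(1-p)^{jn+O(k^2)}$. Uniformly in $\tau$, we get
$$\mathbf P[uv\in E(G),\ B_h(uv)\cong\tau]=(1+o(1))\,\frac dn\cdot\frac{d^{k-2}e^{-dj}}{\operatorname{aut}(\tau)}=(1+o(1))\,\frac dn\,\mathbf P[\mathbb T_h\cong\tau].$$
Let $W$ count the oriented edges with $B_h(e)\in\mathcal F$. Then $\mathbf EW=(1+o(1))dn\pi$, which proves item 2.

For two vertex-disjoint copies, the same calculation shows that the joint probability is $1+o(1)$ times the product of the two probabilities. Pairs with disjoint balls thus contribute at most $(1+o(1))(\mathbf EW)^2$ to $\mathbf E[W^2]$. Pairs with the same underlying edge contribute at most $2\mathbf EW$. Under the hypothesis of item 3, the remaining pairs contribute $o(1)$ by (8). Hence $\mathbf{Var}[W]=o((\mathbf EW)^2)$, and Chebyshev's inequality gives item 3. □

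## B Proof of Lemma 5.3

*The tilt.* The function defining $x_n$ tends to infinity as $t\to0$ and as $t\to\infty$. Let $t=t_n$ be a minimizer. Then
$$x_n=2dM'(t),\qquad tx_n=\log n+2d(M(t)-1),$$
and these equations force $t\to\infty$. By the monotonicity of (2) we have $X\le X_2$, so $X=a$ exactly when the root is childless. Dominated convergence gives $M(t)\sim e^{-d}e^{at}$ and $M'(t)\sim aM(t)$. Therefore $2dM(t)\cdot at\sim\log n$, and
$$at\sim\log\log n,\qquad 2dM(t)\sim L,\qquad x_n\sim aL.$$
Since $te^{at}=O(\log n)$, eq. (7) gives $M_j(t)=M(t)+o(1)$ and $M_j'(t)=M'(t)+o(1)$.

Let $\mathbf P_t$ be the law obtained by weighting with $e^{tH_j}$ and normalizing. Then
$$n\,\mathbf P[H_j\ge x_n+y]=(1+o(1))\,\mathbf E_t\big[e^{-t(H_j-x_n)};\,H_j\ge x_n+y\big].\tag{9}$$
Under $\mathbf P_t$, the variable $H_j$ is a sum of $Q$ independent copies of $a-\xi$. Here $Q$ is Poisson with mean $\nu:=2dM_j(t)\sim L$, and $\xi$ has the law of $a-X_j$ weighted by $e^{-t(a-X_j)}$. The normalizing constant of this weight lies in $[e^{-d},1]$ and tends to $e^{-d}$. Hence
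$$\mathbf P_t[\xi=0]\to1,\qquad \mathbf P_t[\xi>\delta]\le e^{d-\delta t}\ \text{ for }\delta>0,\qquad \nu\,\mathbf E_t[a-\xi]=x_n+o(1).$$

*Upper estimate.* The number of summands equal to $a$ is Poisson with mean $(1+o(1))L$, and is independent of the other summands. So $H_j$ lies in any given interval of length $a/2$ with $\mathbf P_t$-probability $O(L^{-1/2})$. Summing over consecutive intervals bounds (9) by $O(L^{-1/2}e^{-ty})$.

*Moments of $\xi$.* Most summands equal $a$, so for the lower estimate we must show that the others smooth out the lattice $a\mathbb Z$. Let $\sigma^2$ be the variance of $\xi$, and let $\beta$ be its third absolute central moment.

Fix an integer $D\ge1$. With a positive probability independent of $n$, the Galton–Watson tree consists of a root, one child, and $D$ childless grandchildren. On this event $a-X_j$ equals
$$y_D:=a-\log\left(1+\frac{\lambda}{1+\lambda(1+\lambda)^{-D}}\right)>0.$$
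Thus $\sigma^2\ge y_D^2\,\mathbf P_t[\xi=0]\,\mathbf P_t[\xi=y_D]\ge c_De^{-ty_D}$ for some $c_D>0$. Since $y_D\to0$ as $D\to\infty$, and $\sigma\le a$, we obtain $\sigma^2=e^{-o(t)}$. In particular $\sigma\sqrt\nu\to\infty$.

For fixed $\delta>0$ and large $n$ we have $\mathbf E_t\xi\le\delta$, and so $\beta\le\delta\sigma^2+a^3e^{d-\delta t}$. It follows that $\beta=o(\sigma^2)$.

*Lower estimate.* Fix $\eta>0$, and let $\mathcal J=[x_n+y,\,x_n+y+\eta]$. Consider an integer $q$ with $|q-\nu|\le\sigma\sqrt\nu$. By Stirling's formula, $\mathbf P_t[Q=q]=\Omega(\nu^{-1/2})$. Given $Q=q$, the sum $H_j$ has mean $x_n+O(\sigma\sqrt\nu)$ and standard deviation $(1+o(1))\sigma\sqrt\nu$. The Berry–Esseen theorem gives
$$\mathbf P_t[H_j\in\mathcal J\mid Q=q]\ge\Omega\Big(\frac\eta{\sigma\sqrt\nu}\Big)-O\Big(\frac{\beta}{\sigma^3\sqrt\nu}\Big)=\Omega\Big(\frac\eta{\sigma\sqrt\nu}\Big).$$
There are at least $\sigma\sqrt\nu$ such integers $q$, so $\mathbf P_t[H_j\in\mathcal J]=\Omega(\eta L^{-1/2})$. Hence (9) is $\Omega(\eta L^{-1/2}e^{-t(y+\eta)})$.

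Finally, $L=(\log n)^{1+o(1)}$ and $e^t=(\log n)^{1/a+o(1)}$. Since $\eta$ is arbitrary, the two estimates prove the lemma. □
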